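# Noisy blind deconvolution through a filter with a spectral gap: a quasi-polynomial lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment methods for the noisy blind deconvolution of a finitely valued signal assume that the filter is invertible. We determine the price of dropping this assumption. The filter has finitely many unknown coefficients near a reference value. The alphabet is known and centered, and the Gaussian noise level $\sigma$ is known. The law of the stationary input, including its dependence, is unknown. Under mild conditions on the decay of the filter and the non-degeneracy of the input, the rate $\sqrt n$ is attainable for every non-zero reference filter. However, if the transfer function vanishes on an interval, the local asymptotic minimax variance is $\exp\{(\log\sigma)^{2+o(1)}\}$ as $\sigma\to\infty$. For an invertible filter it is at most polynomial in $\sigma$.

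## 1. Introduction

Let $(X_t)_{t\in\mathbb Z}$ be an unobserved stationary sequence with values in a set $A$ of $p$ complex numbers. It is sent through a linear channel, and one observes

$$Y_t=(u\star h_\xi\star X)_t+\sigma W_t,\qquad t=1,\dots,n,\qquad h_\xi=\delta_0+\sum_{k=0}^{d-1}\xi_k\delta_k. \tag{1.1}$$

Here $W$ is Gaussian white noise and $\delta_k$ is the unit impulse at $k$. The real reference filter $u$ has transfer function $U(\omega)=\sum_k u_ke^{ik\omega}$. The aim is to estimate $\xi\in\mathbb R^d$, which describes a gain and $d-1$ echoes, without knowing the law of $X$.

Li [1995] and Gamboa & Gassiat [1996] used the finiteness of the alphabet to identify a filter from noiseless data. Gassiat & Gautherat [1998, 1999] and Gautherat & Gayraud [2007] treated noisy data at the rate $\sqrt n$. Their Hankel criteria need no model for the dependence of $X$, and use a number of moments that depends only on $p$. These criteria are applied after inverting the filter. Accordingly, Assumption (M5) of Gautherat & Gayraud [2007] requires that $U$ have no zero. This excludes band-limited channels, such as those of faster-than-Nyquist signaling (Mazo [1975]).

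We show how far such results extend beyond (M5). Suppose that the assumptions of Section 2 hold and that $U$ vanishes on an interval. Then, for large $\sigma$, the local asymptotic minimax variance for $\xi$ lies between

$$\exp\{c\log^2\sigma\}\qquad\text{and}\qquad\exp\{C\log^2\sigma\,(\log\log\sigma)^3\}.$$

Under (M5) it is $O(\sigma^{4p})$. Thus an arbitrarily narrow passband preserves the rate $\sqrt n$, while an arbitrarily narrow gap makes the variance grow faster than every power of $\sigma$.

The closest lower bounds concern latent variable models at low signal-to-noise ratio. There the cost is $\sigma^{2k}$, where $k$ is the number of moments needed for identification: see Bandeira, Niles-Weed & Rigollet [2020], Wu & Yang [2020], and the general theory of Balanov, Bendory & Edidin [2026]. We borrow their principle of matching moments. In model (1.1), the unknown dependence of the input allows a first-order matching to any degree $m$, at a cost $e^{Cm^2}$. Balancing this cost against $\sigma^{-m}$ produces $\log^2\sigma$. Efficiency in blind deconvolution was studied by Zhang, Amari & Cichocki [2001] for independent sources, and by de Carvalho & Slock [2017] for finite multichannel filters. We know of no earlier minimax bound for a filter with a gap and an input of unknown dependence.

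Section 2 gives the assumptions and a decoding theorem that replaces the inversion of the filter. Section 3 defines the estimator and Section 4 states the bounds. Section 5 discusses them, and Section 6 contains the proofs.

## 2. Assumptions and characterization

### 2.1. Assumptions

- **(A1)** The alphabet $A\subset\mathbb C$ is known, has $p\ge2$ points, and satisfies $\sum_{a\in A}a=0$.
- **(A2)** The law of $X$ belongs to the class $\mathcal P$ of stationary ergodic laws on $A^{\mathbb Z}$ such that $\mathbb P(X_0=a\mid X_s,\ s<0)\ge1/(2p)$ a.s. for all $a\in A$.
- **(A3)** The $W_t$ are i.i.d. and independent of $X$, with independent $\mathcal N(0,1/2)$ real and imaginary parts. The level $\sigma>0$ is known.
- **(A4)** The filter $u$ is known, real and non-zero, and $\|u\|_*:=\sum_k(1+|k|)^{1/2}|u_k|<\infty$.

The lower bound also uses a gap condition.

- **(G)** $U$ vanishes on a non-empty open interval.

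**Remark 2.1.** Assumption (A2) implies the conditions (M1b), (M2) and (M3) that Gautherat & Gayraud [2007] put on the input, and the noise is that of their (M4). Knowledge of $A$ and $\sigma$ only strengthens a lower bound.

### 2.2. Characterization

Write $(\mathsf T^kz)_j=z_{j+k}$ for the shift. Let $P(z)=\sum_\alpha c_\alpha z^\alpha$ be a power series in the variables $(z_k)_{k\in\mathbb Z}$. For $\rho\ge1$, put

$$\|P\|=\sum_\alpha|c_\alpha|,\qquad N_\rho(P)=\sum_\alpha|c_\alpha|\,(\rho|\alpha|)^{|\alpha|}\langle\alpha\rangle^{1/2}.$$

Here $|\alpha|$ is the total degree and $\langle\alpha\rangle=1+\max\{|k|:\alpha_k>0\}$. The constant term has weight one. If $N_\rho(P)<\infty$, then $P$ is entire on $\ell_\infty(\mathbb Z)$, and its derivatives are bounded on bounded sets.

**Theorem 2.1.** *Let $A_0\subset\mathbb R$ be finite with at least two points, and let $\Omega$ be a non-empty symmetric open subset of the circle. There exist an integer $Q\ge1$, a constant $C$, and a non-zero real filter $\phi$ whose transfer function is smooth and supported in $\Omega$, with the following property. Put*

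$$\Sigma=\{(\delta_0-\delta_Q)\star y:\ y\in A_0^{\mathbb Z}\}.$$

*For every $\rho\ge16$, there is a real power series $D$ such that*

$$D(\phi\star x)=x_0\quad\text{for all }x\in\Sigma,\qquad N_\rho(D)\le\exp\{C\log^2\rho\,(\log\log\rho)^3\}. \tag{2.1}$$

The difference $\delta_0-\delta_Q$ removes periodic patterns that are invisible in the band $\Omega$.

Let $\chi$ be a real polynomial with $\chi(a)=a$ and $\chi'(a)=0$ for all $a\in A_0-A_0$. Define

$$F(z)=z_0-\sum_k\phi_k\,\chi\big(D(\mathsf T^{-k}z)\big).$$

By (2.1), at every point $S=\phi\star x$ with $x\in\Sigma$,

$$F(S)=0,\qquad dF(S)[v]=v_0\quad\text{for all }v\in\ell_\infty. \tag{2.2}$$

So $F$ vanishes on every correctly equalized signal, whatever the input, and it detects a small error of equalization.

## 3. Estimation procedure

After multiplying the data by $i$ if necessary, $A_0=\operatorname{Re}A$ has at least two points. Put $\bar\sigma=\max(\sigma,16)$. Apply Theorem 2.1 with $\Omega=\{U\ne0\}$ and $\rho=C_*\bar\sigma$, where $C_*$ is a large constant depending on $(A,u,d)$.

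There is a real filter $b$ with $\|b\|_*<\infty$ and $b\star u=\phi\star(\delta_0-\delta_Q)$. Indeed, let $\Phi$ be the transfer function of $\phi$. Choose a smooth even $\Xi\ge0$ that is zero on $\operatorname{supp}\Phi$ and positive outside $\Omega$. Give $b$ the transfer function

$$\Phi\,(1-e^{iQ\omega})\,\overline U\big/\big(|U|^2+\Xi\big).$$

Wiener's lemma, in the weighted algebra with norm $\|\cdot\|_*$, gives $\|b\|_*<\infty$.

For small $\zeta\in\mathbb R^d$, let $s_\zeta$ be the inverse of $h_\zeta$. Define $c_\alpha(\zeta)\in\mathbb R^d$ by

$$\psi(\zeta;z)=\Big(F(s_\zeta\star b\star z)\,(s_\zeta\star b\star z)_{-k}\Big)_{0\le k<d}=\sum_\alpha c_\alpha(\zeta)z^\alpha .$$

To remove the bias due to the noise, we add imaginary noise, as in Stefanski [1989]. Put $V_t=\operatorname{Re}Y_t+i\sigma G_t$, where the $G_t$ are simulated i.i.d. $\mathcal N(0,1/2)$ variables. Let

$$\Psi_n(\zeta)=\sum_\alpha c_\alpha(\zeta)\,\frac1n\sum_{\substack{1\le t\le n\\ t+\operatorname{supp}\alpha\,\subset\,[1,n]}}(\mathsf T^tV)^\alpha .$$

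Given a small radius $r$, the estimator $\widehat\xi_n$ is a measurable minimizer of $|\Psi_n(\zeta)|$ over $|\zeta|\le r$. Averaging it over $G$ removes the randomization without increasing its quadratic risk.

## 4. Main results

Define the normalized minimax risk

$$\mathcal R_n(\sigma,r)=\inf_{\tilde\xi}\ \sup_{|\xi|\le r,\ \mathrm{Law}(X)\in\mathcal P}n\,\mathbb E|\tilde\xi-\xi|^2,$$

where the infimum is over all estimators. The lower and upper local asymptotic minimax variances are

$$\underline{\mathcal V}(\sigma)=\lim_{r\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\sigma,r),\qquad\overline{\mathcal V}(\sigma)=\lim_{r\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\sigma,r).$$

The positive constants $c$, $C$ and $\sigma_1$ below depend only on $(A,u,d)$.

**Theorem 4.1.** *Assume (A1)–(A4) and (G). For all $\sigma\ge\sigma_1$,*

$$\underline{\mathcal V}(\sigma)\ge\exp\{c\log^2\sigma\}.$$

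*The same bound holds for each coordinate of $\xi$, even if the others are known to be zero.*

**Theorem 4.2.** *Assume (A1)–(A4). For every $\sigma>0$,*

$$\overline{\mathcal V}(\sigma)\le\exp\{C\log^2\bar\sigma\,(\log\log\bar\sigma)^3\}.$$

*The estimator $\widehat\xi_n$ achieves this bound for every sufficiently small radius $r\le r(\sigma)$. If $U$ has no zero, then also $\overline{\mathcal V}(\sigma)\le C\bar\sigma^{4p}$.*

**Corollary 4.1.** *Under (A1)–(A4) and (G), both $\underline{\mathcal V}(\sigma)$ and $\overline{\mathcal V}(\sigma)$ are $\exp\{(\log\sigma)^{2+o(1)}\}$ as $\sigma\to\infty$.*

**Remark 4.1.** Take $A=\{-1,1\}$, $d=1$ and $U(\omega)=(1-|\omega|/\omega_0)_+$ on $[-\pi,\pi]$, with $0<\omega_0<\pi$. The only parameter of interest is the amplitude of a binary signal, and Corollary 4.1 applies. If $U$ is replaced by $U+\varepsilon$ with $\varepsilon>0$, the variance is at most $C_\varepsilon\bar\sigma^8$.

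## 5. Discussion

**• Method of moments.** Under (G), no series $F$ of bounded degree with $N_1(F)<\infty$ satisfies (2.2). Otherwise the proof of Theorem 4.2 would give a variance polynomial in $\sigma$, contradicting Theorem 4.1. Moments of unbounded order are therefore unavoidable in such an estimating equation.

**• Unknown dependence.** If the input in Remark 4.1 is known to be i.i.d. and uniform, the empirical second moment estimates the amplitude with asymptotic variance $O(\bar\sigma^4)$. The lower bound thus comes from the gap and the unknown dependence together. The alternatives used to prove it are independent blocks with a random phase, whose block law tends to the uniform one.

**• Limits of the results.** We do not know whether the factor $(\log\log\sigma)^3$ can be removed. The upper bound is local in $\xi$, uses the knowledge of $A$ and $\sigma$, and lets $n\to\infty$ for fixed $\sigma$. Its purpose is to show that the exponent $2$ in Theorem 4.1 is exact. We make no claim about the computing cost of $\widehat\xi_n$.

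## 6. Proofs

Constants $c$ and $C$ may change from line to line. They never depend on $\sigma$, $\rho$ or $n$.

### 6.1. Proof of Theorem 4.1

The first lemma is a dual form of a Turán-type inequality (see Nazarov [1994]). We give a direct proof.

**Lemma 6.1.** *Assume (G). Let $I\subset\mathbb Z$ have $k$ points, and let $t\in I$. There is a real sequence $v$ with $u\star v=0$, $v_t=1$, $v=0$ on $I\setminus\{t\}$, and $\|v\|_1\le C^k$.*

*Proof.* The zero set of $U$ is symmetric. So we can choose $\omega_0\in(0,1]$ and a real summable $\kappa$ with $\kappa_0=1$, such that $U$ vanishes within distance $\omega_0$ of the spectrum of $\kappa$. Put

$$v_j=\kappa_{j-t}\prod_{s\in I\setminus\{t\}}\frac{\sin\omega_s(j-s)}{\sin\omega_s(t-s)},\qquad\omega_s=\min\Big(\frac{\omega_0}k,\frac{\pi}{2|t-s|}\Big).$$

The frequencies $\omega_s$ sum to at most $\omega_0$, so $u\star v=0$. The $i$-th nearest point $s$ to $t$ has $|t-s|\ge i/2$, and hence $|\sin\omega_s(t-s)|\ge\omega_0i/(\pi k)$. The product of the denominators therefore has modulus at least $(\omega_0/\pi e)^k$. ∎

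In the next lemma, $X$ is i.i.d. uniform on $A$, and $K$ is the convex hull of $A$. For a smooth function $f$ of finitely many complex coordinates, $\partial_{t,e}f$ is its real derivative in coordinate $t$ along $e\in\mathbb C$. For a real sequence $v$, put $\partial_{v,e}=\sum_tv_t\partial_{t,e}$.

An *elementary functional of order $k\ge1$* has the form

$$\mathcal Lf=\mathbb E\Big[\Big(\prod_{t\in I}\partial_{t,e_t}f\Big)(y_I,X_{I^c})\Big],\qquad|I|=k,\quad e_t\in A-A,\quad y_t\in K.$$

A *mixture* is an integral of functionals against a finite signed measure. Its *mass* is the total variation of that measure.

**Lemma 6.2.** *There is a constant $C_0$ with the following property. Let $0\le l<d$, $m\ge2$ and $\delta>0$. There are an integer $R\ge d$ and a centered real function $H_0(X)$ such that, for all smooth $f$,*

$$\mathbb E\big[(\partial_{0,X_{-l}}f)(X)\big]=\mathbb E[H_0(X)f(X)]+\mathcal Mf+\mathcal Nf. \tag{6.1}$$

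*Here $\mathcal M$ and $\mathcal N$ have mass at most $e^{C_0m^2}$, and:*

- *$\mathcal M$ is a mixture of elementary functionals of order $m$;*
- *$\mathcal N$ is a mixture of functionals $\mathcal L\,\partial_{v,e}$, with $\mathcal L$ elementary, $e\in A-A$, $\|v\|_1\le C^m$ and $\|u\star v\|_2\le\delta$.*

*The sets $I$, the supports of the $v$, and the sites on which $H_0$ depends all lie in $[-R,R]$.*

*Proof.* By (A1), $0\in K$, and each $a\in A$ is an average of points of $A-A$. If $l=0$, the left side of (6.1) is therefore a mixture of order $1$ and mass at most $1$.

If $l\neq0$, set coordinate $-l$ of the argument of $f$ to zero. The expectation then vanishes, since $\mathbb EX_{-l}=0$. Integrating along the segment from $0$ to $X_{-l}$ shows that the left side is a mixture of order $2$ and mass at most $1$.

We now raise the order. Let $\mathcal L$ have order $k<m$, and write $e_t=a_t-b_t$ with $a_t,b_t\in A$. In one variable, with $e=a-b$ and $y_s=b+se$,

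$$\partial_ef(y)-[f(a)-f(b)]=\int_0^1\!\!\int_0^1\partial_{y-y_s}\partial_ef\big(y_s+s'(y-y_s)\big)\,ds'\,ds.$$

Here $y-y_s$ is a convex combination of points of $A-A$. Also $f(a)-f(b)=\int_0^1\partial_ef(y_s)\,ds$.

Replace the $k$ derivatives in $\mathcal L$ by differences, one at a time. This gives

$$\mathcal Lf=\mathbb E\Big[f(X)\prod_{t\in I}p\,(\mathbf 1_{X_t=a_t}-\mathbf 1_{X_t=b_t})\Big]+\text{remainder}.$$

The product is centered, and we assign it to $H_0$. The remainder is a mixture, of mass at most $k$, of functionals $\mathcal L'\partial_{t,e}$. In each, $\mathcal L'$ is elementary on the same set $I$, with $t\in I$ and $e\in A-A$.

Take $v$ from Lemma 6.1 and truncate it to a finite set containing $I$, large enough that $\|u\star v\|_2\le\delta$. Then

$$\mathcal L'\partial_{t,e}=\mathcal L'\partial_{v,e}-\sum_{s\notin I}v_s\,\mathcal L'\partial_{s,e}.$$

We assign the first term to $\mathcal N$. Each $\mathcal L'\partial_{s,e}$ with $s\notin I$ is an average of elementary functionals of order $k+1$.

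Thus one step multiplies the mass by at most $kC^k$ and uses finitely many sites. Iterating up to order $m$ proves the lemma. ∎

Fix $l$ and a large $\sigma$, and put $m=\lfloor\log\sigma/(4C_0)\rfloor$.

**• An experiment on one block.** Let $B>2R$ be even, and put $\delta_B^*=\sum_{|k|>B/2}|u_k|$. Define a real positive semidefinite $B\times B$ matrix $\mathcal A$ by

$$\|\mathcal Az\|_2^2=8\|u\star z\|_2^2+10(\delta_B^*)^2\|z\|_2^2,$$

where $z$ is extended by zero outside $\{1,\dots,B\}$.

Call a site $j$ *interior* if $R<j\le B-R$. Put $H=\sum_{j\text{ interior}}H_0\circ\mathsf T^j$. Put $(\mathcal CX)_j=X_{j-l}$ for interior $j$, and $(\mathcal CX)_j=0$ otherwise. For small $\varepsilon$, let $X\in A^B$ have law $p^{-B}(1-\varepsilon H)$, and observe $O$, where

$$Z=X+\varepsilon\,\mathcal CX+\varsigma W',\qquad O=\mathcal AZ+\frac{\sigma}{\sqrt2}W'',\qquad\varsigma=\frac{\sigma}{\sqrt2\,\|u\|_1}.$$

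The noises $W'$ and $W''$ are independent and standard, as in (A3).

The law of $O$ is a finite Gaussian mixture with fixed covariance. Its $\chi^2$-divergence from the law at $\varepsilon=0$ is $\mathcal I_B\varepsilon^2+o(\varepsilon^2)$, where $\mathcal I_B$ is the Fisher information at $0$. We claim that, if $\delta$ is small and then $B$ is large,

$$\mathcal I_B\le4B\sigma^{-m}. \tag{6.2}$$

Let $\varphi$ be bounded with $\mathbb E_0\varphi(O)^2\le1$. Put $f(x)=\mathbb E\varphi(\mathcal A(x+\varsigma W')+\sigma W''/\sqrt2)$. By (6.1),

$$\frac{d}{d\varepsilon}\mathbb E_\varepsilon\varphi(O)\Big|_{\varepsilon=0}=\sum_{j\text{ interior}}(\mathcal M_jf+\mathcal N_jf), \tag{6.3}$$

where the index $j$ denotes translation by $j$.

At $\varepsilon=0$, the $Z_t$ are i.i.d. with density $q=p^{-1}\sum_a\gamma(\cdot-a)$, where $\gamma$ is the density of $\varsigma W'_0$. For an elementary functional,

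$$\mathcal Lf=\mathbb E_0[J_{\mathcal L}\,\varphi(O)],\qquad J_{\mathcal L}=\prod_{t\in I}\frac{-(\partial_{e_t}\gamma)(Z_t-y_t)}{q(Z_t)}.$$

The factors are independent and centered. Since $q\ge\gamma(\cdot-a)/p$, each has $L^2$ norm at most $C/\sigma$. Distinct translates of $I$ are distinct sets, so the variables $J_{\mathcal L_j}$ are orthogonal. For large $\sigma$, it follows that

$$\Big|\sum_j\mathcal M_jf\Big|\le\sqrt B\,e^{C_0m^2}(C/\sigma)^m\le\sqrt B\,\sigma^{-m/2}.$$

Next, Gaussian integration by parts in $W''$ gives

$$\mathcal L\,\partial_{v,e}f=\mathbb E_0\Big[J_{\mathcal L}\ \frac{2\sqrt2}{\sigma}\operatorname{Re}\Big(\bar e\sum_t(\mathcal Av)_tW''_t\Big)\,\varphi(O)\Big].$$

Since $W''$ is independent of $Z$, the translates of the factor multiplying $\varphi(O)$ are again orthogonal. Hence

$$\Big|\sum_j\mathcal N_jf\Big|\le C\sqrt B\,e^{C_0m^2}(\delta+C^m\delta_B^*).$$

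This is at most $\sqrt B\,\sigma^{-m/2}$ for small $\delta$ and all large $B$. The supremum of (6.3) over $\varphi$ is $\mathcal I_B^{1/2}$, which proves (6.2).

**• Two hypotheses.** Put $\varepsilon^2=\sigma^m/(100n)$. Divide $\mathbb Z$ into blocks of length $B$, with a uniform random phase.

- Under the first hypothesis, $\xi=0$ and $X$ is i.i.d. uniform.
- Under the second, $\xi_l=\varepsilon$, the other coordinates are zero, and the blocks of $X$ are independent with law $p^{-B}(1-\varepsilon H)$.

Both inputs are stationary and ergodic. They satisfy (A2) for large $n$, because $\varepsilon\|H\|_\infty\to0$. By convexity, it suffices to bound the total variation distance between the two laws of $(Y_1,\dots,Y_n)$ for each fixed phase.

Under the second hypothesis, replace $h_\xi\star X$ by the sequence $\tilde X$ equal to $X+\varepsilon\,\mathcal CX$ on each block meeting $[-n,2n]$, and to zero elsewhere. Do the same, with $\varepsilon=0$, under the first. Given $X$, the mean of the observations moves in Euclidean norm by at most

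$$C\sqrt n\sum_{|k|>n}|u_k|+C\varepsilon\sqrt{R(n/B+1)}\le C\sigma^{m/2}\sqrt{R/B}+o(1),$$

by (A4). Fix $B$ so large that these two replacements together cost at most $1/4$ in total variation, for large $n$.

**• Comparison with independent blocks.** Let $u'$ be the restriction of $u$ to $|k|\le B/2$. Split a finitely supported sequence $z$ into its blocks $z^{(i)}$. Each site lies in the support of at most two of the sequences $u'\star z^{(i)}$. Therefore

$$\|u\star z\|_2^2\le4\sum_i\|u'\star z^{(i)}\|_2^2+2(\delta_B^*)^2\|z\|_2^2\le\sum_i\|\mathcal Az^{(i)}\|_2^2 .$$

So there is a real contraction $\mathcal K$ mapping $(\mathcal Az^{(i)})_i$ to $((u\star z)_t)_{1\le t\le n}$.

Apply $\mathcal K$ to independent copies of $O$, one for each retained block. The result is $u\star\tilde X$ plus circular Gaussian noise. The covariance of this noise is the same under both hypotheses, and is at most $(\varsigma^2\|u\|_1^2+\sigma^2/2)\,\mathrm{Id}=\sigma^2\,\mathrm{Id}$. Adding further independent noise produces $u\star\tilde X+\sigma W$.

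By data processing and (6.2), the Kullback–Leibler divergence between the modified laws is at most

$$\big(3n/B+O(1)\big)\big(\mathcal I_B\varepsilon^2+o(\varepsilon^2)\big)\le0.12+o(1).$$

By Pinsker's inequality, their total variation distance is eventually at most $1/4$. The original laws are thus within $1/2$ of each other.

Le Cam's two-point bound gives a maximal quadratic risk of at least $\varepsilon^2/16$ for $\xi_l$. Hence $\underline{\mathcal V}(\sigma)\ge\sigma^m/1600$, which proves Theorem 4.1. ∎

### 6.2. Proof of Theorem 2.1

We start from a rough polynomial decoder and correct its error repeatedly. Put $\mathcal E=A_0-A_0$ and $a_*=\max_{a\in\mathcal E}|a|$.

**• Choice of $\phi$.** By the theorem of Ingham [1934], every interval supports a non-zero continuous function whose Fourier transform is $O(\exp\{-|y|/\log^{3/2}|y|\})$ at infinity. Take a real such function supported in $\Omega\cap(0,\pi)$, and symmetrize it. This defines the transfer function of a real filter $\phi$. Normalize it so that $a_*\|\phi\|_1\le1$. Then

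$$\eta(i):=a_*\sum_{|l|>i}(1+|l|)|\phi_l|=o\big(e^{-i/\log^2i}\big). \tag{6.4}$$

For $x\in\Sigma$, write $S=\phi\star x$ and $S_k^{[i]}=\sum_{|l|\le i}\phi_lx_{k-l}$. These are bounded by $1$.

**• Choice of $Q$.** We use the Szegő–Helson theorem, in the uniform form of Borichev, Sodin & Weiss [2017, Theorem 4]. It says that sequences with values in a fixed finite set, and with spectrum in a fixed proper closed subset of the circle, are periodic with bounded period.

Hence there is $Q$ such that every $v\in(\mathcal E-\mathcal E)^{\mathbb Z}$ with $\phi\star v=0$ is $Q$-periodic. Suppose that $x,x'\in\Sigma$ and $\phi\star x=\phi\star x'$. Then $v=x-x'$ is $Q$-periodic, and $v=(\delta_0-\delta_Q)\star y$ for a bounded $y$. Since $y_{t+jQ}=y_t+jv_t$ for all $j$, we get $v=0$.

The continuous functions $S_k$ therefore separate the points of the compact shift-invariant set $\Sigma$. By the Stone–Weierstrass theorem, $x_0$ is a uniform limit on $\Sigma$ of polynomials in $S$.

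The next lemma adapts the robust polynomials of Sherstov [2013].

**Lemma 6.3.** *There is $C_1\geq 1$, depending only on $\mathcal E$, with the following property. For $M\ge N\ge1$ and $g:\mathcal E^N\to[-1,1]$, there is a polynomial $P_g$ with $\deg P_g\le C_1M$ and $\|P_g\|\le C_1^M$ such that, for $x\in\mathcal E^N$,*

$$g(x)-P_g(x+e)=\sum_{|\gamma|\ge M}g_\gamma(x)e^\gamma,\qquad\sum_\gamma\|g_\gamma\|_\infty\le C_1^M .$$

*Proof.* Let $\Pi(y)=\prod_{a\in\mathcal E}(y-a)$. For small $z$, the equation $\Pi(y)=z$ has distinct analytic roots $a(z)$, with $a(0)=a$. Expand the Lagrange basis polynomial attached to $a(z)$ as $\sum_{j\ge0}L_{a,j}(y)z^j$. Then $\deg L_{a,j}<|\mathcal E|$, and Cauchy's estimates give $\|L_{a,j}\|\le C^{j+1}$.

The sum $\sum_jL_{a,j}(y)\Pi(y)^j$ equals $1$ near $a$ and $0$ near the other points of $\mathcal E$. Put

$$P_g(y)=\sum_{a\in\mathcal E^N}g(a)\sum_{j_1+\dots+j_N<M}\ \prod_{k=1}^NL_{a_k,j_k}(y_k)\,\Pi(y_k)^{j_k}.$$

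The omitted terms vanish to order $M$ on $\mathcal E^N$. The inner sum has at most $2^{N+M}$ terms, which gives the bounds on $P_g$. Finally, $\sum_\gamma\|g_\gamma\|_\infty\le\|P_g\|(1+a_*)^{\deg P_g}$. ∎

**• Choice of constants.** From now on, sup norms are taken over $\Sigma$. Put $\kappa=1/(eC_1)$. Choose a polynomial $P_0$ with $|P_0(S)-x_0|\le\kappa/3$ on $\Sigma$.

For an integer $\ell\ge8$, write $\tau_k=S_k-S_k^{[\ell]}$. Substituting $S=S^{[\ell]}+\tau$ gives

$$e_k:=P_0(\mathsf T^kS)-x_k=\sum_\beta f_{k,\beta}(x)\tau^\beta .$$

Choose $\vartheta\in(0,1)$ with $\|P_0\|((1+\vartheta)^{\deg P_0}-1)\le\kappa/3$. Then fix $\ell$ so large that $P_0$ involves only sites in $[-\ell,\ell]$, that $\|f_{k,0}\|_\infty\le2\kappa/3$, and that the second inequality below holds, as (6.4) allows. We have

$$\sum_\beta\|f_{k,\beta}\|_\infty\vartheta^{|\beta|}\le\kappa,\qquad\eta(i)\le\frac\vartheta3\,e^{-i/\log^2i}\quad(i\ge\ell). \tag{6.5}$$

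Let $\Lambda\subset\mathbb Z$ have $N$ points and be a union of $\nu$ intervals. Given a large constant $L$, call $\Lambda$ *admissible* if

$$N\ge L\qquad\text{and}\qquad L\,\nu\,\log(\rho N)\log^3N\le N. \tag{6.6}$$

A *term on $\Lambda$* is a function $g(x)S^\alpha$ on $\Sigma$, where $|g|\le1$, $g$ depends only on $x_\Lambda$, $\operatorname{supp}\alpha\subset\Lambda$ and $|\alpha|\le N$. Terms are bounded by $1$. Put

$$w(\Lambda)=\langle\Lambda\rangle(\rho N)^{C_2N},\qquad\langle\Lambda\rangle=1+\max_{k\in\Lambda}|k|.$$

**Lemma 6.4.** *The constants $C_2$ and $L$ can be chosen, independently of $\rho\ge16$, so that every term on an admissible set $\Lambda$ can be written on $\Sigma$ as*

$$P(S)+\sum_ic_i\,t_i .$$

*Here $P$ is a polynomial with $N_\rho(P)\le w(\Lambda)$, each $t_i$ is a term on an admissible set $\Lambda_i$, and $\sum_i|c_i|\,w(\Lambda_i)\le w(\Lambda)/2$.*

*Proof.* **Step 1: the polynomial.** Let the term be $g(x)S^\alpha$, and extend $g$ by zero to $\mathcal E^\Lambda$. Apply Lemma 6.3 with $M=\lceil1+\log(12/\vartheta)\rceil N$, and put

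$$P(z)=P_g\big((P_0(\mathsf T^kz))_{k\in\Lambda}\big)\,z^\alpha .$$

Then $\deg P\le CN$ and $\|P\|\le C^N$, and $P$ involves only sites within $\ell$ of $\Lambda$. So $N_\rho(P)\le w(\Lambda)$ for a suitable $C_2$, which we now fix.

The error is $S^\alpha\sum_{|\gamma|\ge M}g_\gamma(x)e^\gamma$. Expand it in powers of $\tau$. The weighted sum of coefficients in (6.5) is submultiplicative, and it is at most $2^N$ for $S^\alpha$. Therefore

$$g(x)S^\alpha-P(S)=\sum_{|\beta|\le CN}f_\beta(x)\tau^\beta,\qquad\sum_\beta\|f_\beta\|_\infty\vartheta^{|\beta|}\le2^Ne^{-M}\le e^{-N}\Big(\frac\vartheta6\Big)^N. \tag{6.7}$$

Each $f_\beta$ depends only on sites within $2\ell$ of $\Lambda$, and each $\beta$ is supported within $\ell$ of $\Lambda$. It remains to lower the degree of $\tau^\beta$ to at most $N$.

**Step 2: a stopping rule.** Put $i_j=2^j\ell$ and $\lambda_j=\exp(-i_j/\log^2i_j)$. Choose $J$ with $N^5\le i_J<2N^5$, so that $1\le J\le C\log N$. Split each factor into pieces numbered $1,\dots,J+1$:

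$$\tau_k=\sum_{j=1}^J\big(S_k^{[i_j]}-S_k^{[i_{j-1}]}\big)+\big(S_k-S_k^{[i_J]}\big).$$

Expand $\tau^\beta$, which has $q=|\beta|$ factors. For each resulting product, let $q_j$ count the factors whose piece has number greater than $j$. Assign the product to class $j$ if $j$ is the first index in $\{0,\dots,J\}$ with

$$q_j\le N\Big(1-\frac j{2J}\Big).$$

If there is no such index, call the product exceptional.

Membership in class $j$ does not depend on which pieces above $j$ are chosen. Summing over those choices restores the full tails $S_k-S_k^{[i_j]}$, and there are at most $N$ of them. Expand each tail into its two summands. After multiplication by $f_\beta$, class $j$ becomes a linear combination of terms on

$$\Lambda^{(j)}=\Lambda+[-2i_j,2i_j].$$

We bound its mass, that is, the sum of the moduli of its coefficients. Before multiplication by $f_\beta$, class $0$ is empty unless $q\le N$. In that case its mass is at most $2^q\le\vartheta^q(6/\vartheta)^N$.

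For $j\ge1$, divide the factors into three groups, in at most $3^q$ ways.

- A factor using a piece below $j$ has total mass at most $\eta(\ell)\le\vartheta/3$.
- A factor using piece $j$ has mass at most $(\vartheta/3)\lambda_{j-1}$. There are $q_{j-1}-q_j>N/(2J)$ such factors.
- A restored tail has mass $2=(\vartheta/3)(6/\vartheta)$. There are at most $N$ such factors.

The mass is thus at most $\vartheta^q(6/\vartheta)^N\lambda_{j-1}^{N/(2J)}$. Summing over $\beta$ with (6.7), class $0$ has mass at most $e^{-N}$. Class $j\ge1$ has mass at most

$$e^{-N}\lambda_{j-1}^{N/(2J)}\le e^{-N}\exp\{-c\,i_jN/\log^3N\}. \tag{6.8}$$

**Step 3: the cost of enlarging $\Lambda$.** The set $\Lambda^{(j)}$ is a union of at most $\nu$ intervals, and $N\le|\Lambda^{(j)}|\le N+4\nu i_j\le9N^6$. It is admissible, because $N/(\log(\rho N)\log^3N)$ increases for $N>e^4$. By (6.6),

$$\log\frac{w(\Lambda^{(j)})}{w(\Lambda)}\le C\nu\,i_j\log(\rho N)\le\frac CL\,\frac{i_jN}{\log^3N}.$$

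For large $L$, this cost is absorbed by the last factor of (6.8) when $j\ge1$, and is at most $N/2$ when $j=0$. So each class contributes at most $e^{-N/2}w(\Lambda)$ to $\sum_i|c_i|w(\Lambda_i)$.

**Step 4: exceptional products.** In these products, at least one factor uses piece $J+1$. Expand every piece fully, as a sum of the $\phi_lx_{k-l}$. Count a choice $(l_1,\dots,l_q)$ with the extra weight $\prod_s(1+|l_s|)$. By the definition of $\eta$ and (6.5), the weighted mass is at most $2^q(\vartheta/3)^q\lambda_J$. After summing over $\beta$, it is at most $e^{-N}\lambda_J$.

Each resulting function depends on at most $CN$ coordinates of $x$. Add to these sites an interval starting at $0$, to obtain a set $\Lambda'$ of exactly $N^3$ points. The function is then a multiple of a term on $\Lambda'$, with $\alpha=0$. The set $\Lambda'$ is admissible, since (6.6) gives

$$L(CN+1)\log(\rho N^3)\log^3(N^3)\le81(CN+1)N\le N^3.$$

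As $\log(\rho N)\le N$, we also have $w(\Lambda')\le\langle\Lambda\rangle\,e^{CN^4}\prod_s(1+|l_s|)$. For large $L$, $\lambda_Je^{CN^4}\le1$. The exceptional products thus contribute at most $e^{-N}w(\Lambda)$.

The total is at most $(J+2)e^{-N/2}w(\Lambda)$, which is at most $w(\Lambda)/2$ for large $L$. ∎

**• End of the proof.** For large $C$, the interval $\Lambda_0=\{0,\dots,N_0-1\}$ with $N_0=\lceil C\log\rho\,(\log\log\rho)^3\rceil$ is admissible. The function $x_0/a_*$ is a term on it.

Apply Lemma 6.4 to this term, then to all the terms it produces, and so on. The polynomials produced in round $j\ge0$ have total $N_\rho$-norm at most $2^{-j}w(\Lambda_0)$. The terms left after that round sum to at most $2^{-j-1}w(\Lambda_0)$ in sup norm.

Let $D$ be $a_*$ times the sum of all these polynomials. Then $D(S)=x_0$ on $\Sigma$, and $N_\rho(D)\le a_*w(\Lambda_0)$. This is (2.1). ∎

### 6.3. Proof of Theorem 4.2

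**• Size of the coefficients.** Three rules follow from the definition of $N_\rho$. For $\rho\ge1$ and a filter $s$ with $\|s\|_*\le L'$, where $L'\ge1$,

$$N_\rho(P_1\cdots P_q)\le\prod_iN_{q\rho}(P_i),\qquad N_\rho(P\circ\mathsf T^k)\le(1+|k|)^{1/2}N_\rho(P),\qquad N_\rho(P(s\star\cdot))\le N_{L'\rho}(P).$$

The first uses the convexity of $y\log y$.

Identify $\zeta$ with the filter $\sum_k\zeta_k\delta_k$. For small $r$, the filters $s_\zeta=\sum_{j\ge0}(-\zeta)^{\star j}$ with $|\zeta|\le r$ are dominated coordinatewise by one filter of bounded $\|\cdot\|_*$-norm. Apply the three rules to majorant series. For $\rho_0\ge1$, this gives

$$\Gamma:=\sum_\alpha\sup_{|\zeta|\le r}|c_\alpha(\zeta)|\,(\rho_0|\alpha|)^{|\alpha|}\langle\alpha\rangle^{1/2}\le C\rho_0^2\big(1+N_{C\rho_0}(D)\big)^{\deg\chi}. \tag{6.9}$$

**• Stochastic error.** Put $\mu=u\star h_\xi\star\operatorname{Re}X$, which is a bounded sequence. Given $X$, the $V_t$ are independent circular Gaussian variables with means $\mu_t$. Hence $\mathbb E[(\mathsf T^tV)^\alpha\mid X]=(\mathsf T^t\mu)^\alpha$.

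The conditional $L^2$ norm of this monomial is at most $(C\bar\sigma\sqrt{|\alpha|})^{|\alpha|}$. It is conditionally independent of each of its translates, with at most $|\alpha|^2$ exceptions. Moreover, the proportion of indices $t$ omitted in $\Psi_n$ is at most $\min(1,2\langle\alpha\rangle/n)\le(2\langle\alpha\rangle/n)^{1/2}$.

Put

$$\overline\Psi_n(\zeta)=\frac1n\sum_{t=1}^n\psi(\zeta;\mathsf T^t\mu),\qquad\Delta_n=\sup_{|\zeta|\le r}\big|\Psi_n(\zeta)-\overline\Psi_n(\zeta)\big|.$$

Take $\rho_0=C\bar\sigma$ with $C$ large. Summing the preceding bounds over $\alpha$ gives

$$\mathbb E\Delta_n^2\le C\,\Gamma^2/n. \tag{6.10}$$

We choose $C_*$ in Section 3 so that $\rho$ exceeds the index $C\rho_0$ in (6.9).

**• Separation.** Let $x=(\delta_0-\delta_Q)\star\operatorname{Re}X$ and $S=\phi\star x$. Then

$$s_\zeta\star b\star\mu=S+(\xi-\zeta)\star s_\zeta\star S.$$

Put $\mathcal G_n=\big(n^{-1}\sum_{t=1}^nS_{t-k}S_{t-l}\big)_{0\le k,l<d}$. By (2.2) and Taylor's formula, for $|\xi|,|\zeta|\le r$,

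$$\big|\overline\Psi_n(\zeta)-\mathcal G_n(\xi-\zeta)\big|\le K_\sigma\,r\,|\xi-\zeta|, \tag{6.11}$$

where $K_\sigma<\infty$ does not depend on $n$, $r$ or $X$.

As $X$ ranges over $A^{\mathbb Z}$, the vectors $(S_{-k})_{0\le k<d}$ span $\mathbb R^d$. Indeed, suppose that $v$ is orthogonal to all of them. Changing one input symbol at a time gives $v\star\phi\star(\delta_0-\delta_Q)=0$. The trigonometric polynomial with coefficients $v$ then vanishes on an interval, so $v=0$.

Choose $d$ inputs that give a basis, and concatenate long central segments of them into one word, of length $L_0$. By continuity, each occurrence of this word in $[1,n]$ contributes at least $c\,\mathrm{Id}$ to $n\mathcal G_n$, whatever the other symbols are.

By (A2), each of $\lfloor n/L_0\rfloor$ disjoint blocks equals this word with conditional probability at least $(2p)^{-L_0}$, given the past. Azuma's inequality then shows that, for large $n$ and uniformly over $\mathcal P$, we have $\mathcal G_n\ge c\,\mathrm{Id}$ outside an event of probability at most $e^{-cn}$.

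**• Conclusion.** Take $r$ so small that $K_\sigma r\le c/2$. Since $\overline\Psi_n(\xi)=0$, the definition of $\widehat\xi_n$ gives $|\overline\Psi_n(\widehat\xi_n)|\le2\Delta_n$. When $\mathcal G_n\ge c\,\mathrm{Id}$, (6.11) yields $|\widehat\xi_n-\xi|\le4\Delta_n/c$. By (6.10),

$$n\,\mathbb E|\widehat\xi_n-\xi|^2\le C\,\Gamma^2+4r^2ne^{-cn}.$$

Together with (6.9) and (2.1), this proves the first bound.

If $U$ has no zero, repeat the argument with $x=\operatorname{Re}X$, $\phi=\delta_0$, $D(z)=z_0$, and $b$ the inverse of $u$. The polynomial $\chi$ now has to interpolate only on $A_0$, so it can have degree at most $2p-1$. Then $\psi$ has degree at most $2p$, and $\Gamma\le C\bar\sigma^{2p}$. This gives $\overline{\mathcal V}(\sigma)\le C\bar\sigma^{4p}$. ∎

Corollary 4.1 follows by combining Theorems 4.1 and 4.2.
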